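# The Exact Limits of Pure Exploration in POMDPs: Observation Entropy Is Enough Only Near Erasure Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the entropy of observations is the simplest way to bring state entropy maximization to partially observable domains. Existing guarantees bound the gap between the two entropies, which is sufficient for good exploration but far from necessary. Which sensors actually make observation entropy enough? We show that they are the sensors close to an *erasure channel*, which reveals the state at a fixed rate and otherwise says nothing. With at least three states, the worst-case loss of state entropy is zero only for erasure sensors. In general, the loss equals an information distance from erasure, up to universal multiplicative and additive constants, and two convex programs estimate it. The limit applies to every learner that does not know the sensor and is consistent under full observability. We also identify the best regularization up to constants, show that no encoder repairs a sensor that never narrows down the state, and prove that losing less than one bit forces the POMDP to be revealing.

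## 1 Introduction

Maximum State Entropy (MSE) exploration, introduced by Hazan et al. (2019), asks for a policy whose state distribution has the largest entropy. It underlies several practical methods for reward-free pre-training (Mutti et al., 2021; Liu & Abbeel, 2021; Seo et al., 2021). A robot with a noisy camera, however, cannot evaluate this objective.

Zamboni et al. (2024a) therefore study Maximum Observation Entropy (MOE), which applies the same objective to what the agent sees. They bound the difference between the two entropies through properties of the observation matrix, and they propose a regularizer for when that matrix is known. They also suggest that exploration depends less on identifying the state than reward maximization does.

Such bounds cannot tell when MOE fails, because two objectives may be far apart and still have the same maximizers. A camera that drops half of its frames creates an entropy gap of order $\log|\mathcal S|$, yet MOE is exactly optimal for it. This leaves a basic question open:

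> *For which sensors do observations suffice to maximize the state entropy, whatever the dynamics?*

In this paper, we show that the dropped-frame camera is essentially the only example. Let $\mathcal R$ be the largest loss of state entropy that MOE can suffer with a given sensor. We define an *erasure defect* $\mathcal E$, which measures how far the sensor is from an erasure channel with equal row entropies, and prove

$$\mathcal R\le \mathcal E\le 1000\,(\mathcal R+2).$$

The constants do not depend on the number of states, the number of observations, or the strength of the sensor. The second inequality is the main result: from good performance alone, it recovers a hidden coin that decides whether the state is revealed.

**Contributions.**

- In Section 3, we show that MOE is minimax optimal among consistent learners that do not know the sensor, for all sensors at once.
- In Section 4, we classify the sensors with zero loss and prove the two-sided bound above, for MOE and all its linear regularizations.
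- In Section 5, we derive the consequences for regularizers, encoders, and sample complexity.
- In Section 6, we work out three sensors, including one that is noisier than another and yet far better for MOE.

## 2 Preliminaries

**Notation.** Logarithms are natural, and $\Delta_{\mathcal S}$ is the simplex on $\mathcal S$. We write $\delta_s$ for a point mass, $u$ for the uniform distribution on $\mathcal S$, and $[p,p']$ for a segment. We set $\operatorname{osc}(c)=\max c-\min c$. For nonnegative vectors of equal mass, $\mathrm{KL}(P\|Q)=\sum P\log(P/Q)$. Functions of vectors act entrywise.

A POMDP is a tuple $\mathbb M=(\mathcal S,\mathcal X,\mathcal A,\mathbb O,\mathbb P,\mu,T)$ with finite sets of states, observations and actions, where $n=|\mathcal S|\ge2$. An episode draws $s_1\sim\mu$, $x_t\sim\mathbb O(\cdot|s_t)$ and $s_{t+1}\sim\mathbb P(\cdot|s_t,a_t)$. Policies may be randomized and history-dependent. A policy $\pi$ induces $p^\pi_S(s)=\frac1T\sum_{t\le T}\Pr(s_t=s)$, and likewise $p_X^\pi$. Their entropies are $H(S|\pi)$ and $H(X|\pi)$. The achievable $p^\pi_S$ form a compact convex set, namely the convex hull of those of the deterministic policies.

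We call $\mathbb O$ the *sensor* and discard observations that it never emits. We write

$$O_s=\mathbb O(\cdot|s),\qquad O_p=\sum_sp(s)O_s,\qquad I(p)=\sum_sp(s)\,\mathrm{KL}(O_s\|O_p).$$

Thus $I(p)$ is the mutual information between $S\sim p$ and its observation. Let $D=\max_{s,s'}\|\sqrt{O_s}-\sqrt{O_{s'}}\|_2^2$. By joint convexity, $\|\sqrt{O_p}-\sqrt{O_{p'}}\|_2^2\le D$ for all $p,p'$.

We use three standard inequalities for probability vectors:

$$\sum_iw_iH(p_i)\le H\Big(\sum_iw_ip_i\Big)\le\sum_iw_iH(p_i)+H(w),\tag{1}$$

$$\mathrm{KL}\big(P\,\|\,wP+(1-w)Q\big)\le\|\sqrt P-\sqrt Q\|_2^2\,\log(1/w),\tag{2}$$

$$\mathrm{KL}(P\|Q)\ge\langle P,\log f\rangle+1-\langle Q,f\rangle\qquad(f\ge0).\tag{3}$$

Inequality (3) follows from $\log y\le y-1$. For (2), put $M_t=tP+(1-t)Q$. Cauchy–Schwarz gives $(\sqrt P+\sqrt Q)^2\le M_t/(t(1-t))$, so

$$-\tfrac{d}{dt}\mathrm{KL}(P\|M_t)=(1-t)\sum(P-Q)^2/M_t\le\|\sqrt P-\sqrt Q\|_2^2/t.$$

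Integrating over $[w,1]$ gives (2).

## 3 Problem Formulation

The *loss* of a policy is $\max_{\pi'}H(S|\pi')-H(S|\pi)$. For a regularizer $r:\mathcal X\to\mathbb R$, consider the objective

$$\max_\pi\ \big\{H(X|\pi)+\langle p^\pi_X,r\rangle\big\}.\tag{4}$$

MOE has $r=0$, and the Reg-MOE penalty of Zamboni et al. (2024a) is another choice of $r$. The objective equals $F(p_S^\pi)$ for the concave function

$$F(p)=I(p)+\langle c,p\rangle,\qquad c(s)=H(O_s)+\langle O_s,r\rangle.$$

Let $\mathcal R(\mathbb O,r)$ be the supremum of the loss over all POMDPs with sensor $\mathbb O$ and all maximizers of (4). We abbreviate $\mathcal R(\mathbb O)=\mathcal R(\mathbb O,0)$.

**Lemma 3.1 (Reduction to Segments).** *It holds that*

$$\mathcal R(\mathbb O,r)=\sup\{H(p')-H(p):\ p\text{ maximizes }F\text{ on }[p,p']\}.$$

*Proof.* The bound "$\le$" follows from convexity of the achievable set. For "$\ge$", take two actions and set

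$$\mu=p,\qquad \mathbb P(\cdot|s,0)=p,\qquad\mathbb P(\cdot|s,1)=p'.\tag{5}$$

Then $p^\pi_S=p+\alpha(\pi)(p'-p)$, where $\alpha(\pi)=\frac1T\sum_{t<T}\Pr(a_t=1)$ ranges over $[0,1-1/T]$. Always playing $0$ maximizes (4). Let $T\to\infty$. ∎

One might hope to beat $\mathcal R(\mathbb O)$ with beliefs, world models, or learned features. Call a learner *agnostic* if it receives only $\mathcal X,\mathcal A,T$, interacts for $N$ episodes, and returns a policy $\pi_N$. Call it *consistent* if its expected loss tends to zero whenever $\mathcal S=\mathcal X$ and $\mathbb O$ is the identity.

**Theorem 3.2 (Optimality of MOE).** *For every consistent agnostic learner and every sensor $\mathbb O$,*

$$\sup_{\mathbb M\text{ with sensor }\mathbb O}\ \limsup_{N\to\infty}\ \mathbb E[\text{loss of }\pi_N]\ \ge\ \mathcal R(\mathbb O).$$

*A single such learner attains equality for all $\mathbb O$.*

The proof is in Appendix A. Characterizing $\mathcal R$ therefore determines the limit of pure exploration with an unknown sensor.

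## 4 A Two-Sided Characterization of Maximum Observation Entropy

We test $F$ on mixtures of three distributions $p_1,p_2,p_3$. For positive weights $w$, write $p_w=\sum_iw_ip_i$ and

$$G_i=F(p_i)+\mathrm{KL}(O_{p_i}\|O_{p_w})=\langle O_{p_i},\,r-\log O_{p_w}\rangle.\tag{6}$$

If $\sum_iz_i=0$, the derivative of $t\mapsto F(p_{w+tz})$ at zero is $\sum_iz_iG_i$. Whenever $w+z\ge0$, concavity and Lemma 3.1 give

$$\sum_iz_iG_i\le0\quad\Longrightarrow\quad H(p_{w+z})-H(p_w)\le\mathcal R(\mathbb O,r).\tag{7}$$

We start with the exact case. An observation is *blank* if it has the same probability in every state. An *erasure sensor* of rate $\gamma\in(0,1]$ has total blank probability $1-\gamma$, and each of its other observations is possible in only one state.

**Theorem 4.1 (Exact Characterization).** *Let $n\ge3$. Then $\mathcal R(\mathbb O,r)=0$ if and only if $\mathbb O$ is an erasure sensor and $c$ is constant.*

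*Proof.* An erasure sensor has $I=\gamma H$, which proves sufficiency.

For necessity, put weights $w=(4,2,1)/7$ on distinct states $i,j,k$. Consider the plane $\sum z=0$. Applying (7) to small multiples of $z$ shows that $\langle z,G\rangle\le0$ implies $\langle z,-\log w\rangle\le0$. The second functional is nonzero, so the two have the same kernel, which is spanned by $(1,-2,1)$. Hence

$$G_i-2G_j+G_k=0.\tag{8}$$

Sum (8) over the six orderings of the three states. The terms in $r$ cancel. Up to a common sign, an observation with probabilities $a,b,e$ in these states, not all zero, contributes

$$\sum_{\text{orderings}}\big[(a-b)-(b-e)\big]\log(4a+2b+e)=\sum_{\text{3 choices of }e}\big[\psi(a,b,e/2)-\psi(a,b,4e)\big],$$

where $\psi(a,b,t)=(a-b)\log\frac{2a+b+t}{a+2b+t}$. This function strictly decreases in $t$ when $a\ne b$. Each term on the right is therefore nonnegative, and it vanishes only if $a=b$ or $e=0$.

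It follows that $O_k(x)>0$ implies $O_i(x)=O_j(x)$, for all distinct $i,j,k$. Suppose $x$ is possible in two states $k$ and $l$. Then $O_s(x)$ is constant over $s\ne k$ and over $s\ne l$. Since $n\ge3$, $x$ is blank.

Thus $I=\gamma H$ for some $\gamma\in[0,1]$, and (8) becomes $c(i)-2c(j)+c(k)=0$ for every ordered triple. So $c$ is constant. Finally, $\gamma=0$ would make $F$ constant and give $\mathcal R=\log n$. ∎

We now measure how far a sensor is from this form. An *erasure coupling* of rate $\gamma\in(0,1]$ draws, for each state $s$, a pair $(X,Y)$ with

$$X\sim O_s,\qquad Y\in\{s,\bot\},\qquad\Pr(Y=s)=\gamma.$$

The agent does not see $Y$. Write $I_p$ for information when $S\sim p$, and define the *erasure defect*

$$\mathcal E(\mathbb O,r)=\min\Big\{\log n,\ \inf_{\gamma,\text{ coupling}}\frac{\max_pI_p(S;X|Y)+\max_pI_p(S;Y|X)+\operatorname{osc}(c)}{\gamma}\Big\}.$$

The first term in the numerator is what the observation leaks when the state is erased. The second is what $Y$ says about the state beyond the observation. The third is the variation in observation noise left after regularization.

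**Theorem 4.2 (Dimension-Free Characterization).** *For every sensor and every regularizer,*

$$\mathcal R(\mathbb O,r)\ \le\ \mathcal E(\mathbb O,r)\ \le\ 1000\,\big(\mathcal R(\mathbb O,r)+2\big).$$

The proof uses two lemmas. The first turns a statement about maximizers into a uniform approximation. Its errors must scale with $\gamma$, which can be arbitrarily small.

**Lemma 4.3 (Small Loss Forces Proportionality).** *Let $\rho=\mathcal R(\mathbb O,r)+2$ and suppose $\log n\ge1000\rho$. Then $\gamma:=I(u)/\log n$ lies in $(0,1]$, and*

$$D\le36\rho\gamma,\qquad\operatorname{osc}(c)\le48\rho\gamma,\qquad|I(p)-\gamma H(p)|\le96\rho\gamma\quad\text{for all }p.$$

*Proof.* Put $\kappa=\rho/\log n\le10^{-3}$, so that $\kappa I(u)=\rho\gamma$. Since $\log3<2$, (1) and (7) show that, for $\sum_i z_i=0$ and $w+z\ge0$,

$$\sum_iz_iH(p_i)\ge\rho\quad\Longrightarrow\quad\sum_iz_iG_i>0.\tag{9}$$

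*Step 1: proportionality up to $D$.* Let $s$ maximize $c$. Fix $p$ and put $\theta=H(p)/\log n$. Apply (9) to $(\delta_s,p,u)$ with equal weights and

$$z=\pm\tfrac14(\theta-1,\,1,\,-\theta)+\kappa(-1,0,1).$$

Both signs give $\sum_iz_iH(p_i)=\rho$. Therefore

$$|G_2-(1-\theta)G_1-\theta G_3|<4\kappa(G_3-G_1).$$

By (2), each divergence in (6) lies in $[0,D\log3]$. By the choice of $s$, we get $0<G_3-G_1\le I(u)+D\log3$. If $\gamma$ were zero, all rows would coincide and this upper bound would be zero. Hence $\gamma>0$, and

$$|F(p)-(1-\theta)c(s)-\theta F(u)|\le4\rho\gamma+1.2D=:d_0.$$

Point masses $p$ give $\operatorname{osc}(c)\le d_0$. Since $\theta I(u)=\gamma H(p)$, removing the terms in $c$ gives $|I(p)-\gamma H(p)|\le2d_0$.

*Step 2: bounding $D$.* Let the states $a,b$ attain $D$. Apply (9) to $(\delta_a,\delta_b,u)$ with $w=(\frac12,\frac14,\frac14)$ and $z=(\frac14-\kappa,-\frac14,\kappa)$. Using (2),

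$$G_2-G_1<4\kappa(G_3-G_1)\le4\kappa\big(I(u)+d_0+D\log4\big).$$

Add the same inequality with $a$ and $b$ exchanged. Let $V,V'$ be the observation distributions of the two mixtures. By (6),

$$\sum_x(O_a-O_b)\log\frac V{V'}\le8\kappa\big(I(u)+d_0+D\log4\big).\tag{10}$$

Here $V-V'=(O_a-O_b)/4$, and $M:=(V+V')/2=\frac38(O_a+O_b)+\frac14O_u$. The logarithmic mean is at most the arithmetic mean, so the left side of (10) is at least $\frac14\sum(O_a-O_b)^2/M$.

We must check that the background $O_u$ does not mask the difference between $a$ and $b$. Let $\varphi=(\sqrt{O_a}-\sqrt{O_b})/(\sqrt{O_a}+\sqrt{O_b})$, with $0/0=0$. Then $|\varphi|\le1$, $\langle\varphi,O_a-O_b\rangle=D$, and $\langle\varphi^2,O_a+O_b\rangle\le D$. Also

$$\|\varphi\sqrt{O_u}\|_2\le\Big\|\varphi\,\tfrac{\sqrt{O_a}+\sqrt{O_b}}2\Big\|_2+\Big\|\sqrt{O_u}-\tfrac{\sqrt{O_a}+\sqrt{O_b}}2\Big\|_2\le\tfrac32\sqrt D.$$

So $\langle\varphi^2,M\rangle\le(\frac38+\frac9{16})D\le D$, and Cauchy–Schwarz gives $\sum(O_a-O_b)^2/M\ge D$. Now (10) yields

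$$D\le32\rho\gamma+0.032\,(4\rho\gamma+2.6D).$$

Thus $D\le36\rho\gamma$ and $d_0\le48\rho\gamma$. ∎

The second lemma extracts one decomposition of the sensor that works for all state distributions.

**Lemma 4.4 (Hidden Erasures).** *Let $\gamma\in(0,1]$ and suppose $I(p)\le\gamma H(p)+d$ for all $p$. There are vectors $0\le B_s\le O_s$ and $\nu\ge0$, each of mass $1-\gamma$, such that*

$$\mathrm{KL}(B_s\|\nu)\le\Lambda:=d+5D+4\gamma\qquad\text{for every }s.$$

*Proof.* The case $\gamma=1$ is trivial, so assume $\gamma<1$.

*Step 1: reduction to one prior.* Let $U$ be the set of $v\in\mathbb R^{\mathcal S}$ such that some admissible $(B,\nu)$ has $\mathrm{KL}(B_s\|\nu)\le v_s$ for all $s$. It is a nonempty, upward closed subset of the nonnegative orthant. It is convex and closed, because the admissible set is compact and convex and KL is jointly convex and lower semicontinuous.

If $\Lambda\mathbf 1\notin U$, separation gives $p\in\Delta_{\mathcal S}$ with $\inf_{v\in U}\langle p,v\rangle>\Lambda$. This remains true after mixing $p$ with a little of $u$. It therefore suffices to fix $p$ of full support and achieve $\sum_sp(s)\mathrm{KL}(B_s\|\nu)\le\Lambda$.

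*Step 2: truncation.* Let $Q=O_p$ and $\nu=(1-\gamma)Q$. Choose $k_s>0$ so that $B_s=\min(O_s,k_sQ)$ has mass $1-\gamma$. Put $\bar k_s=\max(k_s,1)$. Set $f_s=B_s/Q$ if $k_s>1$, and $f_s\equiv1$ otherwise. We claim that

$$\mathrm{KL}(B_s\|\nu)\le\langle O_s,\log f_s\rangle+1-\langle Q,f_s\rangle-\gamma\log\bar k_s+\gamma.\tag{11}$$

Since $-(1-\gamma)\log(1-\gamma)\le\gamma$, the left side is at most $\langle B_s,\log(B_s/Q)\rangle+\gamma$. If $k_s\le1$, this is at most $\gamma$, as required. If $k_s>1$, then $O_s-B_s$ has mass $\gamma$ and is supported where $f_s=k_s$. Hence $\langle B_s,\log f_s\rangle=\langle O_s,\log f_s\rangle-\gamma\log k_s$. As $\langle Q,f_s\rangle\le1$, the claim follows.

*Step 3: a random sparse prior.* Group the states by $j(s)=\lceil\log_2\bar k_s\rceil\ge0$. For a nonempty group $j$, let $m_j$ be its mass under $p$ and $Q_j$ its conditional observation distribution. Set

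$$N_j=\lceil2^jm_j\rceil,\qquad w_j=m_j/N_j\le2^{-j}.$$

For each $j$, independently draw $N_j$ states from $p$ conditioned on group $j$, and give each draw weight $w_j$. This defines a random distribution $\tilde p$. Merging repeated draws can only lower entropy, so

$$H(\tilde p)\le\sum_jm_j\log\Big(2^j+\frac1{m_j}\Big)\le\sum_j\big(m_j\,j\log2+2^{-j}\big)\le\sum_sp(s)\log\bar k_s+3.\tag{12}$$

Given that a particular draw from group $j$ equals $s$, the mean of $O_{\tilde p}$ is $Q+w_j(O_s-Q_j)$. Apply (3) with $f_s$ to that draw, and sum over the draws:

$$\mathbb E\,I(\tilde p)\ge\sum_sp(s)\Big[\langle O_s,\log f_s\rangle+1-\langle Q,f_s\rangle-\langle O_s-Q_{j(s)},\phi_s\rangle\Big],\tag{13}$$

where $\phi_s=w_{j(s)}(f_s-1)$.

*Step 4: the error term.* If $k_s\le1$, then $\phi_s=0$. Otherwise $w_{j(s)}\le1/k_s$, and there are two cases:

- Where $O_s\le Q$, we have $|\phi_s|\le1-O_s/Q$.
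- Where $O_s>Q$, we have $0\le\phi_s\le1-1/f_s\le1-Q/O_s$.

Thus $|\phi_s|\le1$ and $|\phi_s|\sqrt{O_s}\le2|\sqrt{O_s}-\sqrt Q|$. With $g=\sqrt{O_s}-\sqrt{Q_{j(s)}}$, we have $O_s-Q_{j(s)}=2g\sqrt{O_s}-g^2$. Therefore

$$\langle O_s-Q_{j(s)},\phi_s\rangle\le2\|\phi_s\sqrt{O_s}\|_2\|g\|_2+\|g\|_2^2\le5D.$$

Combining this with (11)–(13) gives

$$\sum_sp(s)\mathrm{KL}(B_s\|\nu)\le\mathbb E\big[I(\tilde p)-\gamma H(\tilde p)\big]+5D+4\gamma\le\Lambda.\qquad∎$$

*Proof of Theorem 4.2.* Every erasure coupling has $I_p(S;Y)=\gamma H(p)$. Expanding $I_p(S;X,Y)$ in both orders gives

$$I(p)-\gamma H(p)=I_p(S;X|Y)-I_p(S;Y|X).\tag{14}$$

So $\operatorname{osc}(F-\gamma H)$ is at most the numerator in the definition of $\mathcal E$. If $F(p)\ge F(p')$, then $H(p')-H(p)\le\operatorname{osc}(F-\gamma H)/\gamma$. Together with $\mathcal R\le\log n$, this proves $\mathcal R\le\mathcal E$.

For the converse, let $\rho=\mathcal R+2$. If $\log n<1000\rho$, there is nothing to prove. Otherwise take $\gamma$ from Lemma 4.3 and apply Lemma 4.4 with $d=96\rho\gamma$. This gives $\Lambda\le278\rho\gamma$.

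Given $S=s$ and $X=x$, set $Y=\bot$ with probability $B_s(x)/O_s(x)$, and $Y=s$ otherwise. This is an erasure coupling of rate $\gamma$. For every $p$, with $B_p=\sum_sp(s)B_s$,

$$I_p(S;X|Y)=\sum_sp(s)\mathrm{KL}(B_s\|B_p)\le\sum_sp(s)\mathrm{KL}(B_s\|\nu)\le\Lambda.$$

By (14), $I_p(S;Y|X)\le\Lambda+d$. Hence $\mathcal E\le(278+374+48)\rho=700\rho$. ∎

Along any sequence of sensors, the loss is thus bounded exactly when the defect is bounded. As $n\to\infty$, the loss is $o(\log n)$ exactly when the defect is.

The theorem also holds for the Markovian policies of Zamboni et al. (2024a). Its upper bound on the loss only compares two policies, and Markovian policies reach every achievable distribution in (5).

## 5 Towards Principled Objectives for Pure Exploration

**Known Observation Matrix.** The proof gives a test for a sensor that needs no dynamics. Set $\gamma=I(u)/\log n$, and return $\log n$ if $\gamma=0$. Otherwise:

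1. Minimize $\max_s\mathrm{KL}(B_s\|\nu)$ over the vectors admissible in Lemma 4.4. Call the value $\Lambda_1$.
2. For the resulting coupling, compute $\Lambda_2=\max_pI_p(S;Y|X)$.
3. Return $\min\{\log n,\ (\Lambda_1+\Lambda_2+\operatorname{osc}(c))/\gamma\}$.

The output lies between $\mathcal R$ and $1000(\mathcal R+2)$. The first program is convex. The second maximizes a concave function, because $H_p(Y|X)$ is concave in $p$ and $H_p(Y|X,S)$ is linear. Both have $O(|\mathcal S||\mathcal X|)$ variables.

**Corollary 5.1 (Optimal Regularization).** *Let $r^\star$ solve the linear program $\min_r\operatorname{osc}(c)$. For every $r$,*

$$\mathcal R(\mathbb O,r^\star)\le1000\,(\mathcal R(\mathbb O,r)+2).$$

*If the rows of $\mathbb O$ are linearly independent, $r^\star$ can be chosen so that (4) is the mutual information between state and observation.*

*Proof.* The defect depends on $r$ only through $\operatorname{osc}(c)$, and monotonically. So $\mathcal E(\mathbb O,r^\star)\le\mathcal E(\mathbb O,r)$, and Theorem 4.2 applies. With independent rows we can solve $\langle O_s,r^\star\rangle=-H(O_s)$ for all $s$, which gives $F=I$. ∎

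**Learned Representations.** Practical methods often maximize the entropy of an encoding of the observation. An encoder is a stochastic matrix $W$ from $\mathcal X$ to a finite set, and it replaces $\mathbb O$ by $\mathbb OW$ in (4).

**Corollary 5.2 (Identification Is Necessary).** *Suppose that, under the uniform prior, no observation gives any state posterior probability above $1/m$. For every encoder $W$ and regularizer $r$,*

$$\mathcal E(\mathbb OW,r)\ge\log m-1,\qquad\text{hence}\qquad\mathcal R(\mathbb OW,r)\ge\tfrac1{1000}\log m-3.$$

*Proof.* The hypothesis says $O_s\le(n/m)O_u$. It implies $m\le n$ and is preserved by encoders, so we may take $W$ to be the identity.

For any erasure coupling, let $B_s(x)=\Pr(X=x,Y=\bot\,|\,s)$. Split $O_s$ into $O_s-B_s$ and $B_s$, and use $B_u\le O_u$:

$$I(u)\le\gamma\log\frac nm+\frac1n\sum_s\Big\langle B_s,\ \log\frac{O_s}{B_s}+\log\frac{B_s}{B_u}\Big\rangle\le\gamma\log\frac nm+\gamma+I_u(S;X|Y).$$

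By (14), $I_u(S;Y|X)\ge\gamma(\log m-1)$. ∎

**Finite Samples.** A loss below one bit forces a stronger form of identification, the same one that makes reward maximization sample-efficient.

**Theorem 5.3 (One-Bit Threshold).** *Let $\tau$ be the largest total variation distance between two rows, and let $\ell=2+\log\max\{|\mathcal S|,|\mathcal X|\}$. If $\mathcal R(\mathbb O)\le\log2-\varepsilon$ with $\varepsilon>0$, then for all $p,p'$,*

$$\|O_p-O_{p'}\|_1\ge\alpha\|p-p'\|_1,\qquad\alpha=\tau^4\varepsilon^{16}/(3\ell)^{18}>0.$$

*Moreover, a learner given $|\mathcal S|$ and $\alpha$, but not $\mathbb O$, achieves loss at most $\mathcal R(\mathbb O)+\xi$ with probability $1-\delta$. It uses a number of episodes polynomial in $|\mathcal S|,|\mathcal X|,|\mathcal A|,T,1/\alpha,1/\xi$ and $\log(1/\delta)$.*

The proof is in Appendix A. The threshold is sharp. A sensor that merges two states and reveals all others is not injective, and Lemma 3.1 gives $\mathcal R=\log2$ for it.

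## 6 Illustrative Sensors

**(a) Heavy noise can be harmless.** Let the sensor report the true state with probability $1/2$, and a uniform state otherwise. Every row has entropy at least $\frac12\log n$. Set $Y=S$ on the first event. Then $I_p(S;X|Y)=0$, $I_p(S;Y|X)\le\log2$, and $c$ is constant. MOE loses at most two bits, for every $n$ and all dynamics.

**(b) Light noise can be costly.** Let $\mathcal S=\{0,1\}^k$ and flip each bit independently with a fixed probability $\eta\in(0,0.1]$. The rows have less entropy than those of (a) at the same $n$. Yet Corollary 5.2 applies with $m=(1-\eta)^{-k}$, so every encoder and regularizer has worst-case loss $\Omega(\log n)$. By Theorem 3.2, so does every consistent agnostic learner. The sensor is invertible, so a learner that knows it can recover $p_S^\pi$ from $p_X^\pi$ and lose nothing asymptotically.

**(c) Uneven noise can be corrected.** Let every state emit its own label, and let one state append random bits. As their number grows, $\mathcal R(\mathbb O)$ tends to $\log n$, by Lemma 3.1 on the segment from that state to $u$. This is nevertheless an erasure sensor of rate one, so $r^\star$ has zero loss.

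## 7 Related Work

**State Entropy Maximization.** The closest work is Zamboni et al. (2024a), from which the MOE problem and the idea of regularizing it are taken. Their results are sufficient conditions based on the entropy gap, and our proofs do not use them. Zamboni et al. (2024b) study objectives built from beliefs. Viteri et al. (2026) judge intrinsic rewards by the evidence they collect about an unknown environment, which is a different criterion. Mutual information between states and observations is a familiar objective in active inference (Friston et al., 2015). We know of no earlier two-sided characterization of the loss of MOE.

**POMDPs.** The conclusion of Theorem 5.3 is the observability condition of Golowich et al. (2022), which is closely related to the revealing condition of Liu et al. (2022). Its learning guarantee rests on Chen et al. (2023). Dobson et al. (2026) use a hidden revelation event to plan under a decodability assumption. Their residual channel may carry information about the state. Ours must be nearly uninformative, and the decomposition is deduced from exploration performance.

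**Comparison of Channels.** The defect follows the tradition of Blackwell (1953) and Le Cam (1964). With $d=0$, the hypothesis of Lemma 4.4 says that an erasure channel is *more capable* than the sensor (Körner & Marton, 1977). This is known not to imply that the sensor is a degradation of that channel. The lemma gives an approximate implication with error independent of the alphabets. Its sampling step is inspired by soft covering (Han & Verdú, 1993) and by the rounding of coding relaxations (Barman & Fawzi, 2018). Inequality (2) is an instance of the Hellinger bound on contraction coefficients (Ordentlich & Polyanskiy, 2022). Li & Busch (2013) characterize quantum channels that preserve entropy values, whereas Theorem 4.1 assumes only that maximizers are preserved.

## 8 Conclusions

Observation entropy has bounded worst-case loss exactly when the sensor has bounded erasure defect. When it fails, every consistent agnostic learner fails too. Up to constants, linear regularization can correct uneven noise and nothing else.

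The guarantees are worst-case over dynamics and concern the expected state distribution, not that of a single trajectory. The constants in Theorem 4.2 are not optimized. Its lower bound on the loss is informative only when $\log|\mathcal S|$ is in the thousands, as in image-like domains, while Theorems 3.2, 4.1 and 5.3 have no such restriction. We have not proved that, for $n\ge3$, the defect tends to zero uniformly as the loss does. That would remove the additive constant.

## A Missing Proofs

### A.1 Proof of Theorem 3.2

Take $r=0$ and let $p$ maximize $F$ on $[p,p']$. By Lemma 3.1, the lower bound follows if we force a loss arbitrarily close to $H(p')-H(p)$.

Suppose first that $O_p\ne O_{p'}$. Compare (5) with the fully observed MDP on $\mathcal X$ that starts from $O_p$ and whose two actions lead to $O_p$ and $O_{p'}$. Every policy induces the same law of observations and actions in both. In the MDP, the state entropy is strictly concave in $\alpha(\pi)$ and is maximized at zero. Consistency forces $\alpha(\pi_N)\to0$ in probability. In (5), the expected state entropy therefore tends to $H(p)$. Let $T\to\infty$.

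Suppose next that $O_p=O_{p'}$. Consider $K$ instances with $K$ actions and $\mu=p$. In instance $j$, action $j$ leads to $p'$ and all other actions lead to $p$. The instances are indistinguishable. Hence, for some $j$ and infinitely many $N$, the returned policy plays $j$ with expected frequency at most $1/K$. By concavity, its expected state entropy in instance $j$ is at most $\max_{0\le t\le1/K}H(p+t(p'-p))$. Let $K,T\to\infty$.

For equality, play uniformly random actions and estimate the next-observation distribution after each history. Return a maximizer of the estimated observation entropy. Every reachable history is almost surely seen infinitely often, so the estimates of $p_X^\pi$ converge uniformly in $\pi$. Every limit point of $p_S^{\pi_N}$ then maximizes $F$ on the achievable set. The upper limit of the loss is thus almost surely at most $\mathcal R(\mathbb O)$, and boundedness gives the same bound in expectation. This learner is consistent because the identity sensor has $\mathcal R=0$. ∎

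### A.2 Proof of Theorem 5.3

We use two standard facts about entropy.

*Continuity.* Distributions on $m$ symbols at total variation distance $t$ have entropies within $t\log m+H(t,1-t)$ of each other (Zhang, 2007). On $\mathcal S$ or $\mathcal X$, this is at most $\ell\sqrt t$.

*Strong concavity.* If $Q$ maximizes entropy on a convex set containing $Q'$, first-order optimality and Pinsker's inequality give

$$H(Q)-H(Q')\ge\tfrac12\|Q-Q'\|_1^2.\tag{15}$$

We have $\tau>0$, since otherwise $\mathcal R=\log n$. Suppose the claimed inequality fails. Normalizing the positive and negative parts of $p-p'$ gives distributions $p_1,p_2$ with disjoint supports and $\|O_{p_1}-O_{p_2}\|_1<2\alpha$. Order them so that $H(p_1)\le H(p_2)$. Their midpoint $\bar p$ then has $H(\bar p)\ge H(p_1)+\log2$.

Let the states $a,b$ attain $\tau$, and set $t=(\varepsilon/(3\ell))^2$. Let $q$ maximize $F$ on the segment from $(1-t)p_1+t\delta_a$ to $(1-t)p_1+t\delta_b$. Relabel $a,b$ so that $q'=(1-t)p_1+t\delta_b$ is an endpoint farthest from $q$. Then $\|O_q-O_{q'}\|_1\ge t\tau$.

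Put $q''=(1-t)\bar p+t\delta_b$, so that $\|O_{q''}-O_{q'}\|_1\le\alpha$. For $\lambda\in[t,1]$, continuity and (15) give

$$F\big((1-\lambda)q+\lambda q''\big)\le F(q)-\tfrac12t^4\tau^2+\ell\sqrt\alpha<F(q),$$

because $\ell\sqrt\alpha=t^4\tau^2/3$. A maximizer $\hat q$ of $F$ on $[q,q'']$ therefore has $\lambda<t$. It lies within total variation $2t$ of $p_1$, while $q''$ lies within $t$ of $\bar p$. By Lemma 3.1,

$$\mathcal R(\mathbb O)\ge H(q'')-H(\hat q)\ge\log2-(1+\sqrt2)\ell\sqrt t>\log2-\varepsilon,$$

a contradiction.

For the learning guarantee, take $v\in\mathbb R^{\mathcal S}$ with coordinate sum $\sigma$, and note that $|\sigma|\le\|v^\top\mathbb O\|_1$. Applying the inequality just proved to $v-\sigma u$ gives $\|v\|_1\le3\|v^\top\mathbb O\|_1/\alpha$. So the $|\mathcal S|$-th singular value of $\mathbb O$ is at least $\alpha'=\alpha/(3\sqrt{|\mathcal X|})$.

We now use the all-policy model estimation result of Chen et al. (2023), specialized to single-step revealing tabular POMDPs. Given $|\mathcal S|$ and such a bound $\alpha'$, their algorithm uses $\mathrm{poly}(|\mathcal S|,|\mathcal X|,|\mathcal A|,T,1/\alpha',1/\zeta,\log(1/\delta))$ episodes. With probability $1-\delta$, it returns a model whose law of observations and actions is within total variation $\zeta$ of the truth under every policy.

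Let $\hat\pi$ maximize observation entropy in that model, and let $\pi^\star$ maximize it in the true one. Then $H(X|\pi^\star)-H(X|\hat\pi)\le2\ell\sqrt\zeta$. By (15) and the first part of the theorem,

$$\|p_S^{\hat\pi}-p_S^{\pi^\star}\|_1\le2\sqrt\ell\,\zeta^{1/4}/\alpha.$$

With $\zeta=\alpha^4\xi^8/\ell^{10}$, the two state entropies differ by at most $\xi$. Since $\pi^\star$ has loss at most $\mathcal R(\mathbb O)$, the result follows. ∎
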